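# The Critic Error of A3C: Lower Bounds and Lookup Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods rely on a compact critic to handle large state spaces. Their guarantees, including those of Shen, Zhang, Hong and Chen for asynchronous advantage actor-critic (A3C), pay for this through $\epsilon_{\rm app}$, the largest on-policy error of the critic over all policies. This paper bounds that error from below in finite discounted Markov decision processes (MDPs), for the softmax policies under which A3C converges globally.

For a linear temporal-difference critic with $d'$ features, there are at most $4d'$ states such that any policy acting optimally on them is $\mathcal O(\chi\epsilon_{\rm app})$-optimal, however it acts elsewhere. Here $\chi$ measures the mismatch between the sampling distributions of actor and critic, and the hidden constant is absolute. For an arbitrary critic stored in $b$ bits, a table of size linear in $b$ comes within four times the critic's error, up to any fixed additive tolerance. Both the order $d'$ and the factor four are optimal. Hence the global guarantee of A3C cannot be extended, through $\epsilon_{\rm app}$, beyond problems that a lookup table of comparable size already solves. A four-state example also shows that the upper bounds for A3C need a mismatch factor.

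## 1 Introduction

A3C (Mnih et al., 2016) trains a policy and an approximate state-value function with many parallel workers. Shen et al. (2020) gave its first finite-time analysis and proved linear speedup under i.i.d. sampling. For general policies, their result is convergence to a stationary point up to a term $\mathcal O(\epsilon_{\rm app})$.

For tabular softmax policies, their Theorem 5 gives global convergence under their Assumption 5, which asks that $d'$ features represent the value function of every policy. They observe that a square full-rank feature matrix suffices. They also remark that the theorem survives without the assumption, at the price of an extra term in $\epsilon_{\rm app}$.

More samples or more workers shrink the optimization error, but they do not affect $\epsilon_{\rm app}$. The reach of the global guarantee therefore depends on three questions. **Q1)** In which MDPs can $\epsilon_{\rm app}$ be small with far fewer features than states? **Q2)** Does a nonlinear critic change the answer? **Q3)** Does a small $\epsilon_{\rm app}$ suffice for A3C to find a good policy?

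For **Q1)** and **Q2)**, we compare the critic with a lookup table. Fix a deterministic optimal policy $\pi^*$ with return $J^*$, and define

$$
G_m:=\min_{T\subseteq\mathcal S,\ |T|\le m}\ \ \max_{\pi:\ \pi=\pi^*\text{ on }T}\ \big(J^*-J(\pi)\big). \tag{1}
$$

This is the loss from storing the optimal action at $m$ states and letting an adversary act at all the others. In particular, $G_0$ is the suboptimality of the worst policy.

### 1.1 Related works

**Analysis of actor-critic.** A critic error that is uniform over policies also appears in the two-timescale analysis of Wu et al. (2020) and in the faster single-timescale rates of Chen et al. (2021) and Chen and Zhao (2023). Adibi et al. (2024) and Dal Fabbro et al. (2024) sharpened the treatment of delays under Markovian sampling. These works improve the terms that vanish with the number of samples.

**Representing the values of all policies.** Dadashi et al. (2019) showed that changing a policy at one state moves its value function along a line. This easily settles the case of zero error (Remark 1). Bellemare et al. (2019) posed the problem of choosing features to minimize the worst error over all policies, and reduced it to extremal value functions. Their problem is the closest to ours, but it uses uniform state weights, and they do not relate its value to the difficulty of control.

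Weisz et al. (2023) showed that an MDP with linear *action* values for all policies becomes a linear MDP once states with nearly equal action values are skipped. We find a much stronger collapse for *state* values. Du et al. (2020) construct hard MDPs that have accurate features, whereas our inequalities hold instance by instance. We know of no earlier lower bound of this kind on the on-policy error.

**Purification.** Dvoretzky et al. (1951) showed that randomization can be eliminated in atomless decision problems, and Feinberg and Piunovskiy (2019) proved a version for atomless MDPs. Denardo et al. (2008) split an occupancy measure into those of deterministic policies. Our proof for nonlinear critics uses a splitting that is independent across states. Our proof for linear critics is in the spirit of iterated partial coloring (Spencer, 1985) and uses the cube-slicing theorem of Vaaler (1979).

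### 1.2 This work

**Our contributions.**

**c1)** For linear temporal-difference (TD) critics, we prove $G_{4d'}=\mathcal O(\chi\epsilon_{\rm app})$. The constant does not depend on the horizon, the mixing time, the rewards, or the numbers of states and actions. The table size is optimal up to a factor of four.

**c2)** For any critic stored in $b$ bits, with on-policy error $\epsilon_{\mathcal F}$, we prove $G_m\le4\epsilon_{\mathcal F}+\mathcal O((b/m)^{1/3})$. The hidden constant depends only on the horizon and the reward bound. The factor $4$ is optimal.

**c3)** We give a four-state MDP in which $\epsilon_{\rm app}$ is arbitrarily small, yet A3C stays a constant away from optimality and from stationarity.

**Technical challenges.**

*The norm moves with the policy.* A natural attack perturbs the policy at many states, so that its value function leaves the span of the features. But the perturbed policy may stop visiting those states, and its error there then does not count. Perturbations of size $1-\gamma$ avoid this but lose a factor of the horizon. We use the matrix-tree theorem to find many perturbations of constant size that change every visitation probability by at most a half.

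*The advantages move with the policy.* A perturbation may also erase the advantages it was meant to expose. We use the fact that the policies sharing a TD fixed point form a linear section of the occupancy polytope. Inside this section, the estimated advantage does not change at all.

## 2 Preliminaries

### 2.1 Markov decision process

Consider finite state and action spaces $\mathcal S$ and $\mathcal A$, a kernel $\mathcal P$, mean rewards $|r(s,a)|\le r_{\max}$, and a discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. The initial distribution $\eta$ has full support, as in Theorem 5 of Shen et al.

Policies are stationary. We write $V_\pi$ and $A_\pi$ for the value and advantage functions, and $J(\pi)=(1-\gamma)\mathbb E_\eta V_\pi$ for the return. The normalized discounted visitation measure is $d_\pi(s)$, and $d_\pi(s,a)=d_\pi(s)\pi(a|s)$. It is stationary under $\pi$ for the restart kernel $\hat{\mathcal P}=\gamma\mathcal P+(1-\gamma)\eta$. The softmax policies $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$ are exactly the policies with full support.

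For $f:\mathcal S\to\mathbb R$, the advantage estimated from $f$ is

$$
h_f(s,a):=r(s,a)+\gamma\sum_{s'}\mathcal P(s'|s,a)f(s')-f(s),
$$

so that $h_{V_\pi}=A_\pi$. Inner products are over $\mathcal S\times\mathcal A$. Since $\langle d_\pi,h_f\rangle=J(\pi)-(1-\gamma)\mathbb E_\eta f$, every $f$ satisfies

$$
J(\pi)-J(\pi')=\langle d_\pi-d_{\pi'},h_f\rangle\le\langle d_\pi+d_{\pi'},|h_f|\rangle. \tag{2}
$$

The measures $d_\pi(s,a)$ form a convex polytope $\mathcal D$. Because $\eta>0$, each point of $\mathcal D$ determines its policy, and does so continuously.

### 2.2 The critic and its error

The actor samples from $d_\pi$. The critic samples from the stationary distribution $\mu_\pi$ of a kernel $\mathcal K\in\{\mathcal P,\hat{\mathcal P}\}$. The choice $\mathcal K=\mathcal P$ is the separate sampling protocol of Shen et al. The choice $\mathcal K=\hat{\mathcal P}$ trains the critic on the actor's chain.

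Given features $\phi:\mathcal S\to\mathbb R^{d'}$, let $\hat V_\omega=\phi^\top\omega$. The TD fixed point $\omega^*_\pi$ solves

$$
\sum_{s,a}\mu_\pi(s)\pi(a|s)\,\phi(s)\,h_{\hat V_\omega}(s,a)=0. \tag{3}
$$

**Assumption 1.** Under every softmax policy, the chain with kernel $\mathcal K$ is irreducible and (3) has a unique solution.

For $\mathcal K=\mathcal P$, this follows from Assumptions 1 and 4 of Shen et al. Taking suprema over softmax policies, define

$$
\epsilon_{\rm app}:=\sup_\pi\|V_\pi-\hat V_{\omega^*_\pi}\|_{L^2(\mu_\pi)},\qquad
\chi:=\sup_\pi\|d_\pi/\mu_\pi\|_{L^2(\mu_\pi)}.
$$

The first is the error of Shen et al. The second equals $1$ when $\mathcal K=\hat{\mathcal P}$, and we take it to be finite wherever it appears.

Suppose that $\|\nabla\log\pi_\theta\|\le C_\psi$. By Lemma 1 in Appendix A and Cauchy–Schwarz, the actor's gradient at the TD fixed point has bias at most $2C_\psi\chi\epsilon_{\rm app}$. Thus $\chi\epsilon_{\rm app}$ is the quantity that enters the upper bounds.

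## 3 Lower Bounds on the Critic Error

### 3.1 Linear critics

We first show that, outside $2d'$ states, the advantage is at most a constant times the error made in estimating it.

**Theorem 1 (Concentration of advantages).** *Suppose Assumption 1 holds. For every softmax policy $\pi$ and every weight $w:\mathcal S\to[0,\infty)$, there is a set $T$ of at most $2d'$ states such that*

$$
\sum_{s\notin T}w(s)\mu_\pi(s)\sum_a\pi(a|s)\,|A_\pi(s,a)|\ \le\ C_0\,\|w\|_{L^2(\mu_\pi)}\,\epsilon_{\rm app},
$$

*where $C_0$ is an absolute constant.*

The proof gives $C_0=25000$, which we have not optimized. With $w=d_\pi/\mu_\pi$, the states outside $T$ contribute at most $C_0C_\psi\chi\epsilon_{\rm app}$ to the norm of the policy gradient. This is the same order as the bound on its bias.

The set $T$ depends on the policy. The next theorem gives a single set that works against every adversary.

**Theorem 2 (Lookup table).** *Under Assumption 1,*

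$$
G_{4d'}\le4C_0\,\chi\,\epsilon_{\rm app}.
$$

Consider any strengthening of Theorem 5 of Shen et al. whose error floor is proportional to $\chi\epsilon_{\rm app}$. Even if every other problem-dependent factor were removed, a table of $4d'$ actions would attain that floor up to an absolute constant.

**Remark 1 (Comparison to the exact case).** Moving $\pi(\cdot|s)$ toward an action $a$ changes $V_\pi$ at the rate $A_\pi(s,a)(I-\gamma\mathcal P_\pi)^{-1}e_s$, as in Dadashi et al. (2019). The vectors $(I-\gamma\mathcal P_\pi)^{-1}e_s$ are linearly independent. So under Assumption 5 of Shen et al., each policy has nonzero advantages in at most $d'$ states. This rank argument gives nothing once the error is positive.

### 3.2 Arbitrary critics

Now let $\mathcal F$ be any set of at most $2^b$ functions on $\mathcal S$, with $b\ge1$. An example is the set of all networks of a given architecture whose weights occupy $b$ bits. We let the critic choose its best approximation and measure the error in the weaker $L^1$ norm:

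$$
\epsilon_{\mathcal F}:=\sup_{\pi\text{ softmax}}\ \min_{f\in\mathcal F}\ \mathbb E_{s\sim d_\pi}|V_\pi(s)-f(s)|.
$$

Assumption 1 is not needed here.

**Theorem 3 (Arbitrary critics).** *Let $\delta>0$. Every policy $\pi$ that agrees with $\pi^*$ on $\{s:d_{\pi^*}(s)>\delta\}$ satisfies*

$$
J^*-J(\pi)\le4\epsilon_{\mathcal F}+4r_{\max}H\,(bH^2\delta)^{1/3}.
$$

*In particular, $G_m\le4\epsilon_{\mathcal F}+4r_{\max}H(bH^2/m)^{1/3}$ for every $m\ge1$.*

Global guarantees for policy gradient are strongest when $M=\|d_{\pi^*}/\eta\|_\infty$ is small. If $\eta$ is uniform, taking $\delta=M/|\mathcal S|$ makes the table empty.

**Corollary 1 (The worst policy meets the floor).** *If $\eta$ is uniform, then every policy $\pi$ satisfies*

$$
J^*-J(\pi)\le4\epsilon_{\mathcal F}+4r_{\max}H\,\big(bH^2M/|\mathcal S|\big)^{1/3}.
$$

For fixed $H$, $M$ and $G_0/r_{\max}>0$, a critic therefore needs $\Omega(|\mathcal S|)$ bits to bring its error below a fifth of the worst policy's suboptimality.

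## 4 Examples

### 4.1 Sharpness

**Proposition 1.**

*(a) For each $d'$, there is an instance with $\chi=1$ and $\epsilon_{\rm app}=0<G_{d'-1}$. There is another with $\chi=1$ and $\epsilon_{\rm app}\le1\le G_{4d'}$.*

*(b) For all $\gamma$ and all positive integers $b$ and $n$, there are an MDP with $n+1$ states and $r_{\max}=1$, and a class $\mathcal F$ of size $2^b$, such that*

$$
\epsilon_{\mathcal F}\le\frac1{4\gamma}+H2^{-b}\qquad\text{and}\qquad G_m\ge\frac{n-m}{n+1}\quad\text{for all }m.
$$

By (a), Theorem 2 is sharp up to constants in both the table size and the error. In (b), take $\gamma$ close to $1$, then $b$ large, and then $n\gg m$. It follows that the factor $4$ in front of $\epsilon_{\mathcal F}$ cannot be lowered in any bound on $G_m$ whose remainder vanishes as $m\to\infty$ uniformly in $|\mathcal S|$.

### 4.2 Separate sampling protocol

Let $J_\lambda$ be the objective of Shen et al., with uniform priors and regularization weight $\lambda>0$.

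**Proposition 2.** *There are four-state MDPs, indexed by $p\in(0,1/2]$, that satisfy Assumptions 1–4 of Shen et al. with constants independent of $p$, and have $\epsilon_{\rm app}=\mathcal O(\sqrt p)$ for $\mathcal K=\mathcal P$. Run their algorithm with one worker, i.i.d. sampling, their step sizes and zero initialization. Then*

$$
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E[J^*-J(\theta_k)]\ge\frac1{64},\qquad
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\|\nabla J_\lambda(\theta_k)\|_2^2\ge c_\lambda,
$$

*where $c_\lambda>0$ does not depend on $p$.*

The constant in the term $\mathcal O(\epsilon_{\rm app})$ of their Theorem 2 must therefore depend on more than the constants in their assumptions. The gap is in the bound on their term $I_2^{(2)}$, where an error averaged over $d_\pi$ is bounded by one defined under $\mu_\pi$. Replacing $\epsilon_{\rm app}$ by $\chi\epsilon_{\rm app}$ repairs that step, up to a factor of two.

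## 5 Conclusions

A state-value critic that is accurate for all softmax policies exists only when a small table of actions is nearly optimal. This limits every global guarantee for A3C whose floor is proportional to the uniform critic error, whatever its rate or speedup.

Our theorems concern that error, and they do not say that A3C must fail when it is large. In the MDP of Proposition 1(a), for instance, the actor is unbiased for every critic. They also do not cover action-value critics or restricted policy classes. Guarantees for larger problems could use one of these, measure only the action-dependent part of the error, or measure the error only along the policies that are visited. We leave open whether $\mathcal O(b)$ states suffice in Theorem 3 with an absolute constant and no additive term.

## References

- A. Adibi et al. Stochastic approximation with delayed updates: finite-time rates under Markovian sampling. arXiv:2402.11800, 2024.
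- M. Bellemare et al. A geometric perspective on optimal representations for reinforcement learning. arXiv:1901.11530, 2019.
- T. Chen, Y. Sun, W. Yin. Closing the gap: tighter analysis of alternating stochastic gradient methods for bilevel problems. NeurIPS, 2021.
- X. Chen, L. Zhao. Finite-time analysis of single-timescale actor-critic. NeurIPS, 2023.
- R. Dadashi et al. The value function polytope in reinforcement learning. ICML, 2019.
- N. Dal Fabbro et al. DASA: delay-adaptive multi-agent stochastic approximation. arXiv:2403.17247, 2024.
- E. Denardo, E. Feinberg, U. Rothblum. On occupation measures for total-reward MDPs. CDC, 2008.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- A. Dvoretzky, A. Wald, J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. Ann. Math. Statist., 1951.
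- E. Feinberg, A. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. SIAM J. Control Optim., 2019.
- V. Mnih et al. Asynchronous methods for deep reinforcement learning. ICML, 2016.
- H. Shen, K. Zhang, M. Hong, T. Chen. Towards understanding asynchronous advantage actor-critic: convergence and linear speedup. arXiv:2012.15511, 2020.
- J. Spencer. Six standard deviations suffice. Trans. Amer. Math. Soc., 1985.
- J. Vaaler. A geometric inequality with applications to linear forms. Pacific J. Math., 1979.
- G. Weisz, A. György, C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. arXiv:2310.07811, 2023.
- Y. Wu, W. Zhang, P. Xu, Q. Gu. A finite-time analysis of two time-scale actor-critic methods. NeurIPS, 2020.

# Supplementary Material

## A Preliminary Lemmas

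### A.1 From values to advantages

**Lemma 1.** *Let $\mu$ be stationary for $\mathcal K\in\{\mathcal P,\hat{\mathcal P}\}$ under a policy $\pi$. For every $f$ and $p\in\{1,2\}$,*

$$
\|h_f-A_\pi\|_{L^p(\mu\otimes\pi)}\le2\|f-V_\pi\|_{L^p(\mu)}.
$$

*Proof.* With $e=f-V_\pi$, we have $h_f-A_\pi=\gamma\mathcal Pe-e$. Since $\gamma\mathcal P\le\mathcal K$ entrywise, $|\gamma\mathcal Pe|\le\mathcal K|e|$. Jensen's inequality and stationarity give $\|\mathcal K|e|\|_{L^p(\mu\otimes\pi)}\le\|e\|_{L^p(\mu)}$. ∎

### A.2 Independent purification

**Lemma 2.** *Let $\pi_0,\pi_1$ be deterministic policies. There are independent bits $(\xi_s)_{s\in\mathcal S}$ such that the random deterministic policy $\sigma(s)=\pi_{\xi_s}(s)$ satisfies $\mathbb E\,d_\sigma=(d_{\pi_0}+d_{\pi_1})/2$ on $\mathcal S\times\mathcal A$.*

*Proof.* Let $\ell_s=d_{\pi_1}(s)/(d_{\pi_0}(s)+d_{\pi_1}(s))$. For $p\in[0,1]^{\mathcal S}$, draw $\xi_s\sim\mathrm{Bernoulli}(p_s)$ independently, and set

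$$
g_s(p)=\mathbb E[d_\sigma(s)(\xi_s-\ell_s)].
$$

Each $g_s$ is continuous, is nonpositive on the face $p_s=0$, and is nonnegative on the face $p_s=1$. By the Poincaré–Miranda theorem, such functions have a common zero.

At that zero, $\mathbb E\,d_\sigma$ is a point of $\mathcal D$ whose policy at $s$ is $(1-\ell_s)\pi_0+\ell_s\pi_1$. The point $(d_{\pi_0}+d_{\pi_1})/2$ has the same policy, so the two points coincide. ∎

## B Proof of Main Theorems

### B.1 Proof of Theorem 1

Let $\mathcal Q$ be the set of strictly positive probability vectors $q$ on $\mathcal S\times\mathcal A$ that satisfy the balance equations

$$
\sum_aq(s',a)=\sum_{s,a}q(s,a)\mathcal K(s'|s,a)\qquad\text{for all }s'.
$$

By irreducibility, these are exactly the vectors $\mu_{\pi'}\otimes\pi'$ with $\pi'$ softmax. Write $A_q$ for the advantage function of the policy of $q$. We may assume $|\mathcal S|>2d'$.

**Step 1: policies that share a critic.** Put $q_0=\mu_\pi\otimes\pi$, $f=\hat V_{\omega^*_\pi}$, $h=wh_f$ and $\varepsilon=\|w\|_{L^2(\mu_\pi)}\epsilon_{\rm app}$. Define

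$$
\mathcal L=\Big\{q\in\mathcal Q:\ \sum_{s,a}q(s,a)\phi(s)h_f(s,a)=0\Big\}.
$$

This set contains $q_0$ and is cut out of $\mathcal Q$ by $d'$ linear equations. By uniqueness in (3), $f$ is the TD critic of every $q\in\mathcal L$.

Let $q$ be a random element of $\mathcal L$ with mean $q_0$. Cauchy–Schwarz, Lemma 1 and Jensen's inequality give

$$
\mathbb E\langle q,|h-wA_q|\rangle\le2\epsilon_{\rm app}\,\mathbb E\sqrt{\langle q,w^2\rangle}\le2\varepsilon. \tag{4}
$$

Let $h^\pm$ be the positive and negative parts of $h$, and define

$$
u_q^\pm(s)=\sum_aq(s,a)h^\pm(s,a),\qquad v_q=\min(u_q^+,u_q^-),\qquad\rho_q=|u_q^+-u_q^-|.
$$

Then $\sum_aq(s,a)|h(s,a)|=2v_q(s)+\rho_q(s)$. Since $\sum_aq(s,a)A_q(s,a)=0$ at every state, (4) implies

$$
\mathbb E\sum_s\rho_q(s)\le2\varepsilon. \tag{5}
$$

It remains to bound $v_{q_0}$. We do so by perturbing the policy inside $\mathcal L$ so as to turn $v$ into $\rho$.

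**Step 2: one perturbation.** *Let $q\in\mathcal L$. Suppose that $|U|\ge2d'$ and $v_q\ge t>0$ on $U$. Then there is a random $q'\in\mathcal L$ with $\mathbb Eq'=q$ and $q'\le\frac32q$, whose policy equals that of $q$ outside $U$, such that*

$$
\mathbb E\sum_{s\in U}\rho_{q'}(s)\ge\frac{|U|\,t}{1050}. \tag{6}
$$

To prove this, split the actions at each $s\in U$ into $\mathcal A_s^+=\{a:h(s,a)>0\}$ and its complement $\mathcal A_s^-$. Both sets are nonempty because $v_q(s)>0$. Take the set $X$ and the map $x\mapsto z^x$ from Lemma 3 in Appendix C.

For $x\in X$, the condition $q(1+z^x)\in\mathcal L$ consists of $d'$ homogeneous linear equations in $x$. By Lemma 4, it has a solution $x\in X$ with $\|x\|_1\ge|U|/700$. Let $q'=q(1\pm z^x)$ with a fair random sign.

Fix $s\in U$, and omit $q$ and $s$ from the notation on the right below. Using $\frac12(|a+b|+|a-b|)=\max(|a|,|b|)$ and $|z^\pm|\le\frac12$, we get

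$$
\mathbb E\rho_{q'}(s)=\max\big(\rho,\ |z^+u^+-z^-u^-|\big)\ge\max\big(\rho,\ |x_s|v-\rho/2\big)\ge\tfrac23|x_s|v.
$$

Summing over $U$ proves (6).

**Step 3: the largest states.** Let $T$ consist of the $2d'$ states with the largest $v_{q_0}$, and let $t_0=\min_Tv_{q_0}$. If $t_0=0$, then (8) below is trivial. Otherwise, Step 2 with $U=T$ and inequality (5) give

$$
d't_0\le1050\,\varepsilon. \tag{7}
$$

**Step 4: all smaller scales.** Let $t_j=2^{-j}t_0$ and $W_0=\mathcal S\setminus T$. We construct a martingale $(q_j)$ in $\mathcal L$ and decreasing sets $W_j$ such that $v_{q_j}\le t_j$ on $W_j$.

Given $q_j$ and $W_j$, put

$$
U_j=\{s\in W_j:v_{q_j}(s)>t_j/3\},\qquad W_{j+1}=W_j\setminus U_j.
$$

If $|U_j|\ge2d'$, obtain $q_{j+1}$ from Step 2 with $U=U_j$ and $t=t_j/3$. Otherwise let $q_{j+1}=q_j$. In both cases $v_{q_{j+1}}\le\frac32\cdot\frac{t_j}3=t_{j+1}$ on $W_{j+1}$.

Consider the potential

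$$
\Psi_j=\sum_{s\in W_j}v_{q_j}(s)+3150\sum_{s\notin W_j}\rho_{q_j}(s).
$$

For $s\notin U_j$, the row $q_{j+1}(s,\cdot)$ is $q_j(s,\cdot)$ times a positive scalar of conditional mean one. The contribution of $s$ is therefore unchanged in expectation.

The states in $U_j$ contribute at most $|U_j|t_j$ to $\Psi_j$. If $|U_j|\ge2d'$, then by (6) they contribute at least this much to $\Psi_{j+1}$ in conditional expectation. Otherwise the loss is at most $2d't_j$. Hence $\mathbb E\Psi_{j+1}\ge\mathbb E\Psi_j-2d't_j$.

Summing over the stages and using (5) and (7),

$$
\sum_{s\notin T}v_{q_0}(s)\le\Psi_0\le\mathbb E\Psi_j+4d't_0\le|\mathcal S|t_j+6300\,\varepsilon+4200\,\varepsilon.
$$

Letting $j\to\infty$ gives

$$
\sum_{s\notin T}v_{q_0}(s)\le10500\,\varepsilon. \tag{8}
$$

Finally, apply (4) and (5) to the constant $q=q_0$:

$$
\sum_{s\notin T}\sum_aq_0(s,a)w(s)|A_\pi(s,a)|\le2\varepsilon+\sum_{s\notin T}\big(2v_{q_0}(s)+\rho_{q_0}(s)\big)\le21004\,\varepsilon.\qquad∎
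$$

### B.2 Proof of Theorem 2

Define $I_\pi(s)=\sum_ad_\pi(s,a)|A_\pi(s,a)|$. Theorem 1 with $w=d_\pi/\mu_\pi$ shows that, for softmax $\pi$,

$$
\text{the sum of all but the $2d'$ largest entries of $I_\pi$ is at most }C_0\chi\epsilon_{\rm app}. \tag{9}
$$

Since $I_\pi$ is continuous in $\pi$, (9) holds for all policies.

Let $\mathcal B=\{y\in\mathcal D:J^*-\langle y,r\rangle\ge G_{4d'}\}$, a nonempty compact convex set. For $y\in\mathcal B$, let $\pi_y$ be the policy with visitation measure $(d_{\pi^*}+y)/2$. Define

$$
T(y)=\Big\{s:I_{\pi_y}(s)>\frac{\|I_{\pi_y}\|_1}{4d'}\Big\},\qquad
\Gamma(y)=\big\{y'\in\mathcal B:\ y'(s,a)=0\text{ for all }s\in T(y),\ a\ne\pi^*(s)\big\}.
$$

We have $|T(y)|\le4d'$, so $\Gamma(y)$ is nonempty by (1). It is also convex.

The graph of $\Gamma$ is closed. Indeed, $T(y)$ is defined by strict inequalities between continuous functions, so $y_n\to y$ implies $T(y)\subseteq T(y_n)$ for large $n$. Kakutani's fixed-point theorem now gives a point $y\in\Gamma(y)$.

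At any $s\in T(y)$, both $y$ and $d_{\pi^*}$ use only the action $\pi^*(s)$. Then $\pi_y$ is deterministic at $s$, so $I_{\pi_y}(s)=0$, which contradicts $s\in T(y)$. Thus $T(y)$ is empty.

The $2d'$ largest entries of $I_{\pi_y}$ therefore carry at most half of its sum, and (9) gives $\|I_{\pi_y}\|_1\le2C_0\chi\epsilon_{\rm app}$. By (2) with $f=V_{\pi_y}$,

$$
G_{4d'}\le J^*-\langle y,r\rangle\le\langle d_{\pi^*}+y,|A_{\pi_y}|\rangle=2\|I_{\pi_y}\|_1\le4C_0\chi\epsilon_{\rm app}.\qquad∎
$$

### B.3 Proof of Theorem 3

Clipping each $f$ to $[-r_{\max}H,r_{\max}H]$ does not increase $\epsilon_{\mathcal F}$. We may thus assume $|h_f|\le R:=2r_{\max}H$.

Let $\pi_0=\pi^*$. Let $\pi_1$ minimize $J$ among the policies that agree with $\pi^*$ on $\{d_{\pi^*}>\delta\}$. This minimization is itself an MDP, so $\pi_1$ can be taken deterministic. Put $\bar d=(d_{\pi_0}+d_{\pi_1})/2$. By (2),

$$
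J^*-J(\pi_1)\le2\min_{f\in\mathcal F}\langle\bar d,|h_f|\rangle. \tag{10}
$$

Let $\sigma$ be the random policy of Lemma 2. Each realization is deterministic, so $A_\sigma$ vanishes on the support of $d_\sigma$. By continuity, the error bound $\epsilon_{\mathcal F}$ also applies to deterministic policies. Lemma 1 with $\mathcal K=\hat{\mathcal P}$ then gives

$$
\min_{f\in\mathcal F}\langle d_\sigma,|h_f|\rangle\le2\epsilon_{\mathcal F}\qquad\text{for every realization of }\sigma. \tag{11}
$$

We transfer (11) to $\bar d$ by a coupling.

**The coupling.** An *episode* starts from $\eta$ and stops with probability $1-\gamma$ after each action. Under a policy $\pi$, its last state-action pair has law $d_\pi$, and its expected number of visits to $(s,a)$ is $Hd_\pi(s,a)$.

Draw independent copies $\sigma_1,\dots,\sigma_n$ of the random policy, and independent episodes $E'_i$ under $\sigma_i$. Their last pairs $Z'_i$ are i.i.d. with law $\bar d$.

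Now build a single policy $\sigma$ and episodes $E_1,\dots,E_n$ in order. Episode $E_i$ follows $\sigma$ and uses the same randomness as $E'_i$ for its start, transitions and stopping. When it reaches a state where $\sigma$ is not yet defined, set $\sigma(s)=\sigma_i(s)$. At the end, fill in the unvisited states by independent draws.

Each coordinate of $\sigma$ is read from an independent variable that the construction has not used before. Hence $\sigma$ has the law in Lemma 2, and given $\sigma$, the $E_i$ are independent episodes under $\sigma$. Let $Z_i$ be their last pairs.

**The failure probability.** We have $E_i=E'_i$ unless $E'_i$ and some $E_j$ with $j<i$ take different actions at a common state. The episodes $E'_i$ and $E_j$ are independent, and each visits $(s,a)$ with probability at most $H\bar d(s,a)$. They therefore conflict with probability at most

$$
2H^2\sum_{s:\,\pi_0(s)\ne\pi_1(s)}\frac{d_{\pi_0}(s)}2\cdot\frac{d_{\pi_1}(s)}2\le\frac{H^2\delta}2.
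$$

Thus $\mathbb P(Z_i\ne Z'_i)\le(i-1)H^2\delta/2$.

**Conclusion.** Hoeffding's maximal inequality over $\mathcal F$, followed by the coupling, gives

$$
\begin{aligned}
\min_f\langle\bar d,|h_f|\rangle
&\le\mathbb E\min_f\frac1n\sum_i|h_f(Z'_i)|+R\sqrt{\frac{b\ln2}{2n}}\\
&\le\mathbb E\min_f\frac1n\sum_i|h_f(Z_i)|+\frac{R(n-1)H^2\delta}4+R\sqrt{\frac{b\ln2}{2n}}.
\end{aligned}
$$

Conditioning on $\sigma$ and using (11) bounds the last expectation by $2\epsilon_{\mathcal F}$. With $n=\lceil b^{1/3}(H^2\delta)^{-2/3}\rceil$, the other two terms sum to at most $R(bH^2\delta)^{1/3}$. Substituting into (10) proves the first claim. The second follows with $\delta=1/m$. ∎

### B.4 Proof of Proposition 1

**(a)** Take $n$ states and two actions with rewards $\pm1$. Let $\mathcal P(\cdot|s,a)=\eta$ be uniform. Then $\mu_\pi=d_\pi=\eta$, so $\chi=1$, and $G_m=2(1-m/n)$ for $m\le n$.

With $n=d'$ and one-hot features, $\epsilon_{\rm app}=0<G_{d'-1}$.

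With $n=8d'$, use the indicators of a partition into $d'$ cells. The function $V_\pi$ is the mean one-step reward plus a constant, and the TD solution is its average on each cell. Hence $\epsilon_{\rm app}\le1=G_{4d'}$.

**(b)** Take $n$ live states, one absorbing state with zero reward, and uniform $\eta$. At a live state, *stay* earns $1$ and moves to a uniform live state. The action *quit* earns $0$ and moves to the absorbing state.

Suppose $\pi$ quits at $s$ with probability $p_s$, and let $p$ be the average of the $p_s$. The action *stay* has value $Q=1/(1-\gamma+\gamma p)\in[1,H]$, and $V_\pi(s)=(1-p_s)Q$. The measure $d_\pi$ is uniform on the live states, with total mass at most $(1-\gamma)Q$.

The function equal to $Q$ on live states and $0$ at the absorbing state thus has error at most

$$
(1-\gamma)Q\cdot pQ=\frac{(1-\gamma)p}{(1-\gamma+\gamma p)^2}\le\frac1{4\gamma}.
$$

Rounding $Q$ to a grid of $2^b$ points defines $\mathcal F$ and adds at most $H2^{-b}$ to the error.

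Finally, $J^*=n/(n+1)$, while a policy that quits outside $m$ states has return at most $m/(n+1)$. ∎

### B.5 Proof of Proposition 2

Take states $x,y_1,y_2,z$, actions $1,2$, discount $\gamma=1/2$, uniform $\eta$, and the single feature $\phi\equiv1$. The action matters only at $x$.

| State | Reward | Next state |
|---|---|---|
| $x$, action 1 | $0$ | $y_1$ |
| $x$, action 2 | $1/4$ | $y_2$ |
| $y_1$ | $1$ | $z$ |
| $y_2$ | $0$ | $z$ |
| $z$ | $0$ | $x$ with probability $p$, otherwise $z$ |

Under any softmax policy the chain is irreducible. From every state it is at $z$ after two steps with probability at least $1/4$, so it mixes uniformly in $p$. The TD matrix is the scalar $-1/2$. These facts verify the assumptions.

We have $\mu_\pi(z)\ge1-2p$, $V_\pi(z)=\mathcal O(p)$ and $\omega^*_\pi=\mathcal O(p)$. Hence $\epsilon_{\rm app}=\mathcal O(\sqrt p)$.

The number $D=d_\pi(x)\ge1/8$ does not depend on $\pi$. Let $\vartheta=\theta_{x,1}-\theta_{x,2}$ and $\varpi=\pi_\theta(1|x)=1/(1+e^{-\vartheta})$. Action 1 is better by $1/4$, so $J^*-J(\theta)=D(1-\varpi)/4$.

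The TD error at $x$ is $r(x,a)-\omega/2$. Its second term does not depend on the action, so it cancels against the score in expectation. The conditional mean increment of $\vartheta_k$ is therefore $\alpha g(\vartheta_k)$, where $\alpha=K^{-3/5}$ and

$$
g(\vartheta)=-\tfrac D2\varpi(1-\varpi)-\tfrac\lambda2\big(\varpi-\tfrac12\big).
$$

For $\vartheta\ge0$ we have $g(\vartheta)\le-c$, where $c>0$ depends only on $\lambda$. The critic is projected, so the increments are $\mathcal O(\alpha)$. It follows that

$$
\mathbb E(\vartheta_{k+1})_+^2\le\mathbb E(\vartheta_k)_+^2-2\alpha c\,\mathbb E(\vartheta_k)_++\mathcal O(\alpha^2).
$$

Telescoping gives $K^{-1}\sum_k\mathbb E(\vartheta_k)_+=\mathcal O(\alpha)\to0$. The first claim follows from $1-\varpi\ge1/2-\vartheta_+/4$.

For the second claim, a direct computation gives $(\partial_{\theta_{x,1}}-\partial_{\theta_{x,2}})J_\lambda=-g(-\vartheta)$. Since $g$ is Lipschitz, this is at least $c-\mathcal O(\vartheta_+)$. By Jensen's inequality, the claim holds with $c_\lambda=c^2/2$. ∎

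## C Supporting Lemmas

### C.1 Perturbations with bounded change in visitation

We use Vaaler's theorem: every $m$-dimensional linear subspace of $\mathbb R^n$ meets $[-1,1]^n$ in a set of $m$-dimensional volume at least $2^m$.

**Lemma 3.** *Let $q\in\mathcal Q$, and let $U$ be a set of $m\ge2$ states. For each $s\in U$, partition the actions into nonempty sets $\mathcal A_s^+$ and $\mathcal A_s^-$. There are a symmetric compact convex set $X\subseteq[-\frac12,\frac12]^U$ of volume at least $4^{-m}$, and a linear map $x\mapsto z^x\in\mathbb R^{\mathcal S\times\mathcal A}$, such that for every $x\in X$:*

1. *$\|z^x\|_\infty\le\frac12$ and $q(1+z^x)\in\mathcal Q$;*
2. *for $s\notin U$, the function $z^x(s,\cdot)$ is constant;*
3. *for $s\in U$, it takes constant values $z_s^\pm$ on $\mathcal A_s^\pm$, and $z_s^+-z_s^-=x_s$.*

*Proof.* Write $q=\mu\otimes\pi$.

**Reduction to $U$.** For $s\in U$ and $i\in\{+,-\}$, place mass $q(s,a)$ on each pair $(s,a)$ with $a\in\mathcal A_s^i$. Let this mass evolve under $\mathcal K$ and $\pi$ until it next enters $U$. Let $F^i(s,s')$ be the mass that enters at $s'\in U$, and let $n_s^i(y)$ be its total occupation of $y\notin U$ on the way.

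By irreducibility all the mass returns, and the balance equations outside $U$ have a unique solution for a given inflow. Therefore $\sum_{s,i}n_s^i(y)=\mu(y)$. Moreover, $F=F^++F^-$ has both row sums and column sums equal to $\mu|_U$.

Given numbers $\zeta=(\zeta_s^i)$, define

$$
z(s,a)=\zeta_s^i\quad(s\in U,\ a\in\mathcal A_s^i),\qquad z(y,a)=\sum_{s,i}\zeta_s^i\,\frac{n_s^i(y)}{\mu(y)}\quad(y\notin U).
$$

Then $\|z\|_\infty\le\|\zeta\|_\infty$, and $qz$ satisfies the balance equations outside $U$. It satisfies them on $U$ exactly when

$$
\sum_{s,i}\zeta_s^ic_s^i=0,\qquad\text{where }c_s^i=\sum_{s'\in U}F^i(s,s')(e_s-e_{s'}).
$$

Fix $o\in U$ and set $\zeta_o^-=0$. Drop the equation at $o$, which follows from the others. The remaining system is $B\zeta=0$, with $B$ of size $(m-1)\times(2m-1)$.

Let $N\zeta=(\zeta_s^+-\zeta_s^-)_{s\in U}$. Let $L$ be the matrix $\operatorname{diag}(\mu|_U)-F^\top$ with row and column $o$ deleted. Its columns are the vectors $c_s^++c_s^-$ for $s\ne o$, without coordinate $o$. The unimodular substitution $\zeta^+=\zeta^-+x$ makes the stacked matrix block triangular, so

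$$
\left|\det\begin{pmatrix}B\\N\end{pmatrix}\right|=|\det L|. \tag{12}
$$

**Comparison of determinants.** Form an undirected multigraph on $U$, with one edge $\{s,s'\}$ of weight $F^i(s,s')$ for each triple $(s,i,s')$. It is connected by irreducibility. Because the row and column sums of $F$ agree, its reduced Laplacian is $L+L^\top$. This matrix is therefore positive definite.

Each column of $B$ is a weighted sum of incidence vectors of edges, and different columns use different edges. Expand every maximal minor $\det B_I$ by multilinearity. A choice of $m-1$ edges contributes plus or minus the product of its weights if it is a spanning tree, and zero otherwise. Each tree arises at most once over all $I$. The Cauchy–Binet formula and Kirchhoff's matrix-tree theorem give

$$
\sqrt{\det BB^\top}\le\sum_I|\det B_I|\le\det(L+L^\top). \tag{13}
$$

Write $L=\Sigma+\Omega$, where $\Sigma=(L+L^\top)/2$ and $\Omega$ is skew-symmetric. The eigenvalues of $\Sigma^{-1/2}\Omega\Sigma^{-1/2}$ are zero or come in imaginary conjugate pairs. This gives the Ostrowski–Taussky inequality

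$$
\det L=\det\Sigma\cdot\det\big(I+\Sigma^{-1/2}\Omega\Sigma^{-1/2}\big)\ge\det\Sigma=2^{-(m-1)}\det(L+L^\top). \tag{14}
$$

**The volume bound.** By (12) and (14), $\ker B$ has dimension $m$, and $N$ maps it bijectively onto $\mathbb R^U$. This map multiplies volumes by $|\det L|/\sqrt{\det BB^\top}$, which is at least $2^{-m}$ by (13) and (14). Define

$$
X=N\big(\ker B\cap[-\tfrac14,\tfrac14]^{2m-1}\big)\subseteq[-\tfrac12,\tfrac12]^U.
$$

By Vaaler's theorem, $\operatorname{vol}X\ge2^{-m}\cdot2^{-m}$.

For $x=N\zeta$ with $\zeta\in\ker B$, let $z^x=z-\langle q,z\rangle$. Subtracting this constant preserves the balance equations and the differences $x_s$. It gives $q(1+z^x)$ total mass one, and for $x\in X$ we have $\|z^x\|_\infty\le\frac12$. ∎

### C.2 Long vectors in sections

**Lemma 4.** *Let $X\subseteq[-\frac12,\frac12]^m$ be symmetric, compact and convex, with volume at least $4^{-m}$. Every subspace $E$ of codimension $k\le m/2$ contains a point $x\in X$ with $\|x\|_1\ge m/700$.*

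*Proof.* Write $E=\ker Y$, where $Y$ is a $k\times m$ matrix of rank $k$. Multiply $Y$ by the inverse of a $k\times k$ submatrix of largest absolute determinant, and reorder the coordinates. Then $Y=[\,I\ \ Y'\,]$, and all its maximal minors are at most $1$ in absolute value.

The volume of the zonotope $Y[-\frac12,\frac12]^m$ is the sum of the absolute values of these minors. Hence $\operatorname{vol}_k(YX)\le\binom mk\le2^m$.

Let $n=m-k$, and let $x''$ denote the last $n$ coordinates of $x$. The map $x\mapsto(Yx,x'')$ preserves volume and sends $X$ to a symmetric convex set. By the Brunn–Minkowski inequality, the largest of its slices $\{Yx=\text{const}\}$ is the central one.

That slice lies in the $n$-dimensional $\ell_1$ ball of radius $R=\max_{x\in X\cap E}\|x\|_1$. Therefore

$$
4^{-m}\le2^m\frac{(2R)^n}{n!}\le2^m\Big(\frac{2eR}n\Big)^n.
$$

Since $n\ge m/2$, this gives $2eR/n\ge1/64$. Thus $R\ge m/(256e)\ge m/700$. ∎
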